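\documentclass[aps,onecolumn,amsmath,amssymb,notitlepage]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bs}{\beta_{\rm s}}
\newcommand{\bG}{\beta_{\rm G}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Gardner transition in the maximum-average submatrix problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the principal $k\times k$ submatrices of a symmetric $N\times N$ Gaussian matrix, weighted according to their average at inverse temperature $\beta$, with $k=mN$ and $N\to\infty$. For every sufficiently small fixed $m$ we determine rigorously the structure of the Parisi measure at all temperatures. It has one atom for $\beta\le\bs$ and two atoms for $\bs<\beta\le\bG$. For $\beta>\bG$ its support consists of a point and an interval. As $m\to0$, the thresholds satisfy $\bs\sim2\sqrt{\log(1/m)/m}$ and $\bG\sim6\sqrt{2\pi}\,e^{3/8}m^{-5/8}$. For small $m$ this proves the static transition predicted by Erba, Krzakala, P\'erez and Zdeborov\'a. It also corrects their phase diagram, in which full replica symmetry breaking disappears below a tricritical value $m^*>0$. Finally, for every $m\in(0,1)$ we show that the number of steps of replica symmetry breaking diverges as $\beta\to\infty$.
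\end{abstract}

\maketitle

The maximum-average submatrix (MAS) problem asks for the $k$ rows and $k$ columns of an $N\times N$ matrix whose common entries have the largest mean. It originates in biclustering \cite{Shabalin}. For principal submatrices of a symmetric Gaussian matrix with $k=mN$, it is a Sherrington-Kirkpatrick (SK) model with Boolean spins and prescribed magnetization $m$.

Erba, Krzakala, P\'erez and Zdeborov\'a \cite{EKPZ} obtained a phase diagram for this model from the one-step replica symmetry breaking (1-RSB) equations and a local stability test. For $m$ below about $0.1$ they find replica symmetric (RS), 1-RSB and full-RSB phases as the temperature is lowered. They also report a tricritical point $m^*$, between $10^{-4}$ and $2\cdot10^{-3}$, below which the 1-RSB solution stays exact up to the largest average and no full-RSB phase exists.

Here we establish the static phase diagram for all sufficiently small fixed $m$, at every temperature and with no ansatz. The RS and 1-RSB phases are confirmed. The 1-RSB phase ends at a unique Gardner transition \cite{Gardner}, whose location we compute with its leading constant, and the system is full-RSB at all lower temperatures. Hence the tricritical point $m^*$ does not exist.

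We recall what was known before. For $k\ll N$, the optimum and the local optima were analyzed in \cite{BDN}, and algorithms and their limits in \cite{GL,BGG}. The replica analysis was extended to tensors in \cite{EKPZ2}. For $k=mN$, the free entropy is given by the Parisi formula of Panchenko \cite{Panchenko}. Gamarnik, Jagannath and Sen \cite{GJS} derived a zero-temperature version and estimated it for small $m$ through the associated diffusion, and Stojnic \cite{Stojnic} gave upper bounds on the largest average. The question left open by the variational formulas is the form of their minimizer.

For Ising spins this question has recently been answered in several models. Talagrand \cite{Talagrand} studied the low-temperature phase of the $p$-spin model at large $p$, and Auffinger, Chen and Zeng \cite{ACZ} proved that infinitely many steps are needed at zero temperature. Lopatto proved that the support of the minimizer is connected in the SK model, without and with a field \cite{Lopatto,LopattoField}, following a near-critical result of Zhou \cite{ZhouSK}. Zhou \cite{Zhou1,Zhou2} proved both of Gardner's transitions for the pure $p$-spin model in zero field. These theorems do not cover the MAS problem, where the support is disconnected and there is no spin-flip symmetry. Our exclusion of gaps in the full-RSB phase is a perturbative version of the argument of \cite{Lopatto}, and we indicate below what is taken from it.

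\section{The model}

Let $J$ be symmetric, with i.i.d.\ standard Gaussian entries above the diagonal. A principal submatrix is a vector $\sigma\in\{0,1\}^N$ with $|\sigma|=\sum_i\sigma_i=\lfloor mN\rfloor$, where $m\in(0,1)$ is fixed. With the normalization of \cite{EKPZ}, the energy and the free entropy are
\begin{equation}
E(\sigma)=\frac1{\sqrt N}\sum_{i<j}J_{ij}\sigma_i\sigma_j ,\qquad
\Phi(\beta)=\lim_{N\to\infty}\frac1N\,\EE\log\sum_{|\sigma|=\lfloor mN\rfloor}e^{\beta E(\sigma)} .
\end{equation}
The function $\Phi$ is convex. The equilibrium submatrix average and the largest average, both multiplied by $\sqrt N$, and the entropy are
\begin{equation}
a(\beta)=\frac{2\Phi'(\beta)}{m^2},\qquad a_{\max}=\lim_{\beta\to\infty}\frac{2\Phi(\beta)}{\beta m^2},\qquad s(\beta)=\Phi(\beta)-\beta\Phi'(\beta).
\end{equation}
Throughout, $L=\log(1/m)$, $V=\beta^2m$ and $\ell(x)=1/(1+e^{-x})$. We write $W$ for a standard Brownian motion and $g_t$ for the centered Gaussian density of variance $t$.

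\section{Variational analysis of the free entropy}

For a probability measure $\mu$ on the overlap range $[0,m]$, put $\zeta(u)=\mu([0,u/\beta^2])$ for $0\le u\le V$. Let $\Psi^0(u,x)$ solve $\partial_u\Psi^0+\frac12[\partial_x^2\Psi^0+\zeta(\partial_x\Psi^0)^2]=0$ with $\Psi^0(V,x)=\log(1+e^x)$. For Boolean spins, Theorem~1 of \cite{Panchenko} reads
\begin{equation}\label{eq.parisi}
\Phi(\beta)=\inf_{\mu,\lambda}\Big[\Psi^0(0,\lambda)-\lambda m-\frac1{2\beta^2}\int_0^Vu\,\zeta(u)\,du\Big].
\end{equation}
That theorem constrains $|\sigma|/N$ to a slowly shrinking window around $m$. The limit is the same, because $\|J\|_{\rm op}=O(\sqrt N)$ and so changing $o(N)$ spins changes the energy by $o(N)$.

It is convenient to set $\Psi(u,x)=\Psi^0(u,x-\frac12\int_u^V\zeta)$ and $h=\lambda+\frac12\int_0^V\zeta$. With $M=\partial_x\Psi$ and $C=\partial_x^2\Psi$, the equation and the functional become
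\begin{equation}\label{eq.P}
\partial_u\Psi+\tfrac12\big[C-\zeta M(1-M)\big]=0,\qquad
\cP(\mu,h)=\Psi(0,h)-hm+\frac1{2\beta^2}\int_0^V(V-u)\zeta(u)\,du .
\end{equation}
The minimizer is unique and continuous in $\beta$, see Section~\ref{sec.pde} of the Supplemental Material (SM). Its first component is the \emph{Parisi measure} $\mu_\beta$. Introduce the local field $X$ and the self-consistency function $\Gamma$ by
\begin{equation}\label{eq.X}
dX_u=\zeta(u)\big(M(u,X_u)-\tfrac12\big)du+dW_u,\quad X_0=h,\qquad \Gamma(u)=\EE\,M(u,X_u)^2 .
\end{equation}
Along $X$ one has $dM=C\,dW$, so $\Gamma'=\EE\,C^2$. Stationarity in $h$ gives $M(0,h)=m$. The first variation of $\cP$ in $\mu$ is $\frac12\int G(\beta^2q)\,\delta\mu(dq)$ \cite{AC1,JT}, where
\begin{equation}
G(u)=\int_u^V\big(\Gamma(u')-u'/\beta^2\big)\,du' .
\end{equation}
Since $G'(0)<0<G'(V)$, every $q\in\supp\mu_\beta$ lies in $(0,m)$ and satisfies, with $u=\beta^2q$,
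\begin{equation}\label{eq.opt}
G(u)=\min G,\qquad \Gamma(u)=q,\qquad \beta^2\Gamma'(u)\le1 .
\end{equation}
At the upper atom of a 1-RSB measure, the last inequality is the Type-I stability condition of \cite{EKPZ}.

\section{The phase diagram}

\begin{theorem}\label{thm.main}
There is $m_0>0$ such that for every $m\in(0,m_0)$ there are thresholds $0<\bs<\bG<\infty$ with the following properties.
\begin{enumerate}
\item[(i)] \emph{RS phase.} For $0<\beta\le\bs$, $\mu_\beta=\delta_{q_0}$.
\item[(ii)] \emph{1-RSB phase.} For $\bs<\beta\le\bG$, $\mu_\beta=p\,\delta_{q_0}+(1-p)\,\delta_{q_1}$ with $0<p<1$ and $q_0<q_1$.
\item[(iii)] \emph{Full-RSB phase.} For $\beta>\bG$, $\supp\mu_\beta=\{q_0\}\cup[q_1,q_2]$ with $q_0<q_1<q_2<m$. The measure has a smooth density on $(q_1,q_2)$ and an atom of mass at least $1/4$ at $q_2$.
\end{enumerate}
As $m\to0$,
\begin{equation}\label{eq.thresholds}
\bs=2\sqrt{\frac{1+\log(1/m)}{m}}\,\big(1+O(m^{1/10})\big),\qquad
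\bG=\big(6\sqrt{2\pi}\,e^{3/8}+o(1)\big)\,m^{-5/8}.
\end{equation}
Uniformly in $\beta$, $q_0=(1+o(1))m^2$. In phases (ii) and (iii), again uniformly, $m-q_1\le m^{9/8-o(1)}$ and $\mu_\beta(\{q_0\})=(1+o(1))\bs/\beta$.
\end{theorem}

The proof is given in the SM and has three parts.

\paragraph*{Location of the overlaps ---}
The constraint on the magnetization forces a convex function built from $\zeta$ to lie above a square root, while the free entropy bounds its integral. Together these force it to be almost affine. It follows that $\mu_\beta$ has one atom near $m^2$ and that any other mass lies near $m$, uniformly down to zero temperature (Section~\ref{sec.loc}).

\paragraph*{Absence of gaps ---}
A gap in the part near $m$ would produce an interior maximum of $\Gamma'$. As in \cite{Lopatto}, we exclude it by showing that $\Gamma'''>0$ wherever $\Gamma''=0$. Here $X$ does not start at the origin, and the shape inequalities for its density are available only up to small errors. We therefore prove the crossing property with a uniform margin (Section~\ref{sec.gap}).

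\paragraph*{The thresholds ---}
The 1-RSB equations have a unique solution in the relevant range. Along it, $\beta$ is monotone in $p$ and the stability parameter crosses $1$ exactly once. Continuity of $\mu_\beta$ then identifies both transitions (Section~\ref{sec.branch}).

\section{The small magnetization limit}

In \cite{EKPZ} the limit $m\to0$ is taken at fixed $b=\beta/\sqrt{L/m}$. In this scaling Theorem~\ref{thm.main} agrees with their findings: the static transition is at $b=2$, and for $b>2$ one has $p\to2/b$ and $q_1/m\to1$. The Gardner transition, however, occurs at $b$ of order $m^{-1/8}/\sqrt L$, which diverges. Stability at every fixed $b$ therefore does not imply stability at zero temperature for any $m>0$.

The next result places the full-RSB phase in the $(m,a)$ plane.

\begin{theorem}\label{thm.band}
For all sufficiently small $m$, $\Phi$ is differentiable on $(0,\infty)$. As $m\to0$, $s(\bG)=(2\pi^2-9+o(1))\,\bG^{-2}$, and there are absolute constants $\kappa,K>0$ such that
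\begin{equation}
\kappa\,m^{-1/8}\le a_{\max}-a(\bG)\le K\,m^{-1/8}.
\end{equation}
\end{theorem}

Every average in the band $(a(\bG),a_{\max})$ thus belongs to the full-RSB phase. Since $a_{\max}\sim2\sqrt{L/m}$, the relative width of the band is of order $m^{3/8}/\sqrt L$, which may explain why it was not resolved numerically. A weaker conclusion holds for submatrices of any linear size. It is the analogue of a result of \cite{ACZ} for Ising spins.

\begin{theorem}\label{thm.allm}
For every $m\in(0,1)$, the (possibly infinite) number of points in $\supp\mu_\beta$ tends to infinity as $\beta\to\infty$.
\end{theorem}

\section{Conclusions}

For small $m$, the Parisi measure of the principal MAS problem changes type exactly twice, from RS to 1-RSB to full-RSB, at the thresholds \eqref{eq.thresholds}. There is no $m\in(0,1)$ for which it remains 1-RSB down to zero temperature.

The constant $m_0$ is not explicit, so our results do not reach the other tricritical point $m_c\approx0.1$ of \cite{EKPZ}. The dynamical 1-RSB phase of that work has $p=1$ and lies inside phase (i). It is invisible to the Parisi measure, and we do not address it. Submatrices of a non-symmetric matrix are also not treated here.

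\clearpage
\begin{center}\textbf{\large Supplemental Material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

The letters $K$ and $\kappa$ denote positive absolute constants that may change from line to line. Except in Section~\ref{sec.allm}, $o(1)$ refers to $m\to0$ and is uniform in $\beta$. A prime on a function of $(u,x)$ is an $x$-derivative. Inside an expectation, such a function is evaluated at $(u,X_u)$. We write $u_i=\beta^2q_i$.

\section{Properties of the Parisi equation}\label{sec.pde}

\paragraph*{Standard facts ---}
The function $\Theta=\Psi-\frac x2+\frac18\int_u^V\zeta$ solves $\partial_u\Theta+\frac12(\Theta''+\zeta\Theta'^2)=0$ with terminal value $\log(2\cosh\frac x2)$. Up to scaling this is the Ising Parisi equation, so the following facts are available from \cite{AC1,AC2,JT}, see also \cite[Section~2]{Lopatto}.

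The function $\Theta$ is even in $x$, $C>0$, and $M$ increases from $0$ to $1$. All $x$-derivatives of $\Psi$ of positive order are bounded and jointly continuous. They and $\Psi$ depend continuously on $\zeta\in L^1$, uniformly in $(u,x)$. Expectations along $X$ of polynomials in these derivatives are continuous in $(\zeta,h)$, uniformly in $u$. Since $\Psi=\log(1+e^x)$ wherever $\zeta=1$, extending $\zeta$ by $1$ beyond $V$ gives continuity in $\beta$ as well. Finally,
\begin{equation}\label{eq.control}
\Psi^0(0,\lambda)=\max_\alpha\EE\Big[\log\Big(1+e^{\lambda+W_V+\int_0^V\zeta\alpha}\Big)-\frac12\int_0^V\zeta\alpha^2\Big],
\end{equation}
where the maximum is over bounded adapted processes and is attained at $\alpha_u=M(u,X_u)$.

\paragraph*{Uniqueness ---}
A minimizer exists because $\cP$ is continuous and, by \eqref{eq.heat} below, $\cP\ge h_+-hm$. For uniqueness we argue as in \cite{AC2}. Given two minimizers $(\zeta_0,\lambda_0)$ and $(\zeta_1,\lambda_1)$ of \eqref{eq.parisi}, use the optimal control $\alpha=M$ of their midpoint in \eqref{eq.control} for both. Strict convexity of $\log(1+e^x)$ forces $\lambda_0-\lambda_1+\int(\zeta_0-\zeta_1)M=0$ almost surely. The variance of the left side is $\int_0^V[\int_u^V(\zeta_0-\zeta_1)]^2\,\Gamma'(u)\,du$, and $\Gamma'>0$, so the two minimizers coincide. Continuity in $\beta$ follows by compactness.

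\paragraph*{Shape of the solution ---}
Define
\begin{equation}
y=-C'/C,\qquad c=\zeta C,\qquad v=\zeta\,(M-\tfrac12),\qquad j=y'-2c .
\end{equation}
The inequalities $j\ge0$ and $j'\le yj/2$ below are (S1) and (S3) of \cite{Lopatto}. We include the proof because we also need the lower bound on $j'$.

\begin{proposition}\label{prop.shape}
For any $\zeta$, the function $y$ and its $x$-derivatives are bounded by constants depending only on $V$ and the order. For $x\ge0$,
\begin{equation}\label{eq.shape}
j\ge0,\qquad -yj\le j'\le\tfrac12yj .
\end{equation}
The function $M(u,\cdot)$ is log-concave, and $\max_xC(u,x)=C(u,0)$ is nondecreasing in $u$. Moreover,
\begin{gather}
\zeta M(1-M)\le C\le M(1-M),\label{eq.CM}\\
M(u,x)\le\EE\,\ell(x+W_{V-u})\ \text{ for }x\le0,\qquad C(u,0)\ge\frac{\kappa}{\sqrt{1+V-u}},\qquad x_+\le\Psi(u,x)\le\EE\log(1+e^{x+W_{V-u}}).\label{eq.heat}
\end{gather}
\end{proposition}

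\begin{proof}
By approximation we may take $\zeta$ to be a step function. Let $\cL=\partial_u+\frac12\partial_x^2+v\partial_x$. Then $\cL M=0$ and $\cL C=-cC$. As $v$ and $c$ are bounded, the Feynman-Kac formula shows that $Ce^{|x|}$ is bounded above and below by positive constants depending on $V$. Next, $\cL C^{(n)}$ is a linear combination of the products $\zeta C^{(i)}C^{(n-i)}$, so by induction $C^{(n)}=O(e^{-|x|})$. This gives the first claim.

Put $S=\frac12yj-j'$, $R=j'+yj$ and $\cA=\cL-y\partial_x$. Where $\zeta$ is constant, differentiating $\cL\log C=-c-\frac12y^2$ three times gives
\[
\cA y=-2cy,\qquad \cA j=(j+c)j,\qquad \cA j'=(3j+2c)j'-cyj .
\]
Hence $\cA(yj)=yj^2-cyj+(j+2c)j'$, and
\[
\cA S=(\tfrac52j+c)S-\tfrac34yj^2,\qquad \cA R=4(j+c)R-3yj(j+2c).
\]
At $u=V$, where $\zeta=1$, we have $j=S=R=0$. When we cross a jump of size $\delta$ backward in time, $j$, $S$ and $R$ increase by $2\delta C$, $3\delta yC$ and $0$. The Feynman-Kac formula first gives $j\ge0$, and therefore $y\ge0$ for $x\ge0$. The functions $S$ and $R$ vanish at $x=0$, so the same formula on the half-line gives $S,R\ge0$. This is \eqref{eq.shape}.

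Since $y'\ge0$, the even function $C$ is log-concave, and so is its integral $M$. Also $\partial_uC=Cj/2\ge0$ at $x=0$. As a function of $M\in(0,1)$, $C$ vanishes at both ends and has second derivative $-y'/C\le-2\zeta$, which gives the lower bound in \eqref{eq.CM}. For the upper bound, $M(1-M)-C$ vanishes at $u=V$ and $\cL[M(1-M)-C]=-(1-\zeta)C^2\le0$.

For $x\le0$ we have $(\partial_u+\frac12\partial_x^2)M=-vC\ge0$, and $M(u,0)=\frac12$. The maximum principle gives the first bound in \eqref{eq.heat}. The second follows by comparing derivatives at $x=0$. The third follows by integrating from $-\infty$ and using $\Psi(u,x)-\Psi(u,-x)=x$.
\end{proof}

\paragraph*{Density of the local field ---}
By Girsanov's theorem and It\^o's formula, the law of $X$ on $[0,u]$ has density $\exp\int_0^u\zeta\,d\Theta(u',X_{u'})$ with respect to Brownian motion started at $h$. Integrating by parts, the density of $X_u$ is
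\begin{equation}\label{eq.bridge}
\rho(u,x)=g_u(x-h)\;\EE\exp\int_{[0,u]}\big[\Theta(u,x)-\Theta(u',Y_{u'})\big]\,d\zeta(u'),
\end{equation}
where $Y$ is a Brownian bridge from $h$ to $x$ on $[0,u]$.

\section{Location of the overlaps}\label{sec.loc}

\begin{proposition}\label{prop.loc}
For small $m$, the point $q_0=\min\supp\mu_\beta$ equals $(1+o(1))m^2$ and is an isolated atom of mass $p=(1+o(1))\min(1,2\sqrt{L/V})$. If $p<1$ and $q_1$ is the next point of the support, then
\begin{equation}\label{eq.loc}
p^2V=(4+o(1))L,\qquad ph=-(1+o(1))L,\qquad m-q_1\le m^{9/8-o(1)} .
\end{equation}
\end{proposition}

\begin{proof}
It suffices to consider sequences with $m\to0$ and $V/L\to b^2\in[0,\infty]$. Recall that $\EE M=m$ at all times, so $m^2\le\Gamma\le m$.

\emph{The case $b<2$.} Choose $t_1\in(\frac12,1)$ with $t_1b^2<2$. Since $C\le M$, It\^o's formula gives $\Gamma(u)\le\EE M^\theta\le m^\theta e^{\theta(\theta-1)u/2}$ for $\theta\in[1,2]$. Taking $\theta$ close to $1$ yields $\Gamma\le m^{1+\delta}$ on $[0,t_1V]$ for some $\delta>0$. For $t\ge t_1$,
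\[
G(tV)-G(0)\ge mV\big[\tfrac12t^2-(t-t_1)-o(1)\big]\ge mV\big[t_1-\tfrac12-o(1)\big]>0 ,
\]
so all minimizers of $G$ lie in $[0,t_1V]$. On this interval $\beta^2\Gamma'\le\beta^2\Gamma\le Vm^\delta\to0$. Thus $\Gamma(\beta^2q)=q$ has a single solution $q_0$ there, and $m^2\le q_0\le m^2+o(1)q_0$. Hence $\mu_\beta=\delta_{q_0}$. From now on $b\ge2$.

\emph{Step 1: $\zeta$ is almost constant.} The function $B(u)=-h+\frac12\int_0^u\zeta$ is convex and nondecreasing, and
\begin{equation}\label{eq.B}
X_u=W_u-B(u)+\int_0^u\zeta M,\qquad \Phi(\beta)=\Psi(0,h)+\frac mV\int_0^VB(u)\,du .
\end{equation}
Since $M\ge\frac12$ for $x\ge0$, we get $\PP(W_u\ge B(u))\le\PP(X_u\ge0)\le2m$. Therefore $B(u)\ge(1-o(1))\sqrt{2Lu}$ for all $u$.

For the trial function $\zeta\equiv\bar p\in(0,1]$ and a trial field $\bar h$, one has $e^{\bar p\Psi(0,\bar h)}=\EE(1+e^{\bar h-\bar pV/2+W_V})^{\bar p}\le1+e^{\bar p\bar h}$. Choosing $\bar p=\min(1,2\sqrt{L/V})$ and $\bar p\bar h=-L$ gives
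\[
\Phi(\beta)\le m\big[(L+1)/\bar p+\bar pV/4\big]=(1+o(1))\,m\sqrt{LV}.
\]
As $\Psi\ge0$, the convex nondecreasing functions $\hat B(t)=B(tV)/\sqrt{LV}$ satisfy $\hat B(t)\ge(1-o(1))\sqrt{2t}$ and $\int_0^1\hat B\le1+o(1)$. They are locally bounded on $[0,1)$. By the inequalities of Fatou and Jensen, any subsequential limit $B_*$ on $(0,1)$ obeys $1\ge\int_0^1B_*\ge B_*(\frac12)\ge1$. Hence $B_*$ is affine and tangent to $\sqrt{2t}$ at $\frac12$, that is, $B_*(t)=t+\frac12$. Convexity now gives convergence of the slopes, and the tangent line at $\frac12$ gives a uniform lower bound:
\begin{equation}\label{eq.affine}
\zeta(tV)\sqrt{V/L}\to2\ \text{ for }0<t<1,\qquad \hat B(t)\ge t+\tfrac12-o(1)\ \text{ on }[0,1],\qquad \hat B(0)\to\tfrac12 .
\end{equation}
We also obtain $\Phi(\beta)\sim m\sqrt{LV}$, and hence $a_{\max}\sim2\sqrt{L/m}$.

\emph{Step 2: $\Gamma(tV)/m\to1$ for $t>\frac12$.} For $\theta\in(0,1)$, the function $f(M)=M^\theta(1-M)^{1-\theta}$ satisfies $M^2(1-M)^2f''=-\theta(1-\theta)f$. By \eqref{eq.CM} and It\^o's formula,
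\begin{equation}\label{eq.late}
m-\Gamma(u)=\EE\,M(1-M)\le\EE f(M)\le m^\theta\exp\Big(-\frac{\theta(1-\theta)}2\int_0^u\zeta^2\Big).
\end{equation}
At $u=tV$ the right side is at most $m^{1+(1-\theta)(2t\theta-1)-o(1)}$. This is $o(m)$ for $\theta$ close to $1$.

\emph{Step 3: for $t<\frac12$ there is $\delta'>0$ with $\Gamma(tV)\le m^{1+\delta'}$.} Fix a small $\delta>0$ and let $x_*=\delta\sqrt{LV}$. By \eqref{eq.CM}, $M\le e^{\zeta x}$ for $x\le0$. Until $X$ first reaches $-x_*$ we thus have $\zeta M\le\zeta e^{-\zeta x_*}\le1/x_*$, and $\int\zeta M\le V/x_*=o(\sqrt{LV})$. By \eqref{eq.B} and \eqref{eq.affine}, reaching $-x_*$ at a time $u\le tV$ requires $W_u\ge\sqrt{LV}(\frac12-2\delta+u/V)$.

Apply Doob's inequality to $e^{\alpha W_u-\alpha^2u/2}$ with $\alpha=t^{-1}(\frac12+t-2\delta)\sqrt{L/V}\ge2\sqrt{L/V}$. It bounds the probability of this event by $m^\gamma$, where $\gamma=(\frac12+t-2\delta)^2/(2t)>1$. On the complementary event, $M(tV,X_{tV})\le e^{-\zeta(tV)x_*}\le m^\delta$. Hence $\Gamma(tV)\le m^\gamma+m^{1+\delta}$.

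By Steps 2 and 3, $G(tV)/(mV)\to\frac12\min(t,1-t)^2$ uniformly on $[0,1]$. So every point of the support is either $o(m)$ or $m-o(m)$.

\emph{Step 4: the lower part is one atom.} Let $u\le V/4$. By the martingale property,
\[
M(u,x)\ge\tfrac12\PP(X_{V/2}\ge0\mid X_u=x)\ge\tfrac12\PP\big(W_{V/2-u}\ge|x|+K\sqrt{LV}\big)\ge e^{-K(x^2+LV)/V}.
\]
Since $\log M$ is concave and negative, with $d=|x|+\sqrt{LV}$ we get $C/M\le-d^{-1}\log M(u,x-d)\le Kd/V$. Also $|X_u|\le K\sqrt{LV}+|W_u|$. Splitting according to whether $|W_u|\le2\sqrt{LV}$, and using Step 3,
\[
\beta^2\Gamma'(u)\le\frac{K\beta^2}{V^2}\,\EE\big[M^2(LV+W_u^2)\big]\le\frac{KL}{m}\big(\Gamma(V/4)+m^2\big)\to0 .
\]
As in the case $b<2$, the support has at most one point $q_0$ in $[0,m/4]$, and $q_0\sim m^2$. Its mass is $p=\zeta(V/4)\sim2\sqrt{L/V}$, and $ph\sim-L$ by \eqref{eq.affine}. If $p<1$, then $u_1\sim V$, and \eqref{eq.late} with $\theta=\frac34$ gives $m-q_1\le m^{3/4+3/8-o(1)}$.
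\end{proof}

\section{Absence of gaps in the upper part of the support}\label{sec.gap}

The first proposition is a stable form of the crossing property of \cite{Lopatto}. That work has $U''>0$ and $U'''\le0$ and uses a covariance identity. We use a rearrangement in which small violations of these signs are absorbed by a positive margin.

\begin{proposition}\label{prop.cross}
There is an absolute $\varepsilon>0$ with the following property. Let $c>0$ and $U$ be smooth even functions with $c(0)=1$, and put $y=-c'/c$, $v=\int_0^xc$ and $j=y'-2c$. Suppose that $y,y',y''$ and $U'''$ are bounded, and that for $x\ge0$ we have \eqref{eq.shape} and
\begin{equation}\label{eq.Ueps}
U'\ge-\varepsilon,\qquad-\varepsilon\le U''\le2,\qquad U'''\le\varepsilon .
\end{equation}
Let $\nu$ be the probability density on $[0,\infty)$ proportional to $c^2\exp(\int_0^xv-U)$, with averages $\nu[\cdot]$. Set
\[
\varphi=y^2-2c,\qquad I=(y^2-y')^2-12cy^2+6c^2 .
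\]
If $\nu[\varphi]=0$, then $\nu[I]>0$.
\end{proposition}

\begin{proof}
\emph{Step 1: a priori bounds.} We work on $x\ge0$ and take $\varepsilon\le1/10$. Put
\[
r=v-U',\qquad H=\tfrac12y-r,\qquad n=-\nu'/\nu=2y-r=\tfrac32y+H .
\]
From $j\ge0$ we get $y\ge2v\ge0$ and $(y^2+4c)'=2yj\ge0$, so $y^2+4c\ge4$. Then $(\operatorname{artanh}\sqrt{1-c})'=y/(2\sqrt{1-c})\ge1$, whence $y\ge2\tanh x\ge\min(x,1)$. Since $U'(0)=0$, \eqref{eq.Ueps} gives $-\varepsilon\min(x,1)\le U'\le2x$. Therefore
\begin{equation}\label{eq.H}
-\varepsilon y\le H\le\tfrac12y+2x,\qquad n\ge y\ge\min(x,1).
\end{equation}
In particular $\nu$ is decreasing with an exponential tail, and $\nu[f']=\nu[nf]$ whenever $f(0)=0$ and $f,f'$ grow at most polynomially. Taking $f=x$ and $f=x^2$ gives $\nu[x^2]\le K$. The hypothesis $\nu[y^2]=2\nu[c]$, with $c\le1$ and $y^2+4c\ge4$, gives $\nu[c]\ge\frac23$ and $\frac43\le\nu[y^2]\le2$.

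Next, $\nu(0)=\nu[n]\le K$. The logarithmic derivative of $c^{-1/2}\nu$ is at most $-\frac12\min(x,1)$, so $1\le\nu[c^{-1/2}]\le K\nu(0)$. Thus both $\nu(0)$ and $\nu[c^{-1/2}]$ lie in $[\kappa,K]$.

\emph{Step 2: a bound on the tail integral of $\varphi$.} Let $\tau(x)=\nu(x)^{-1}\int_x^\infty\varphi\nu$. We claim that $0\le\tau\le y$. The lower bound holds because $\varphi$ is increasing with mean zero. For the upper bound, $\nu\cdot(y-\tau)$ vanishes at $0$ and at $\infty$, and its derivative is $\nu Z$, where
\[
Z=y'-ny+\varphi=j-\tfrac12y^2-Hy .
\]
Since $H'=\frac12j+U''$ and $j'\le\frac12yj$, we have $Z'\le-y[(1-\varepsilon)y'-\varepsilon]$. At a zero $x>0$ of $Z$,
\[
y'=j+2c\ge(\tfrac12-\varepsilon)(y^2+4c)\ge2-4\varepsilon ,
\]
so $Z'<0$ there. As $\nu[Z]=0$, the function $Z$ is first positive and then negative. This proves the claim.

\emph{Step 3: the margin.} From $\nu[Z]=0$ and Step 1 we get $\frac12\le\nu[j]\le K$. Integrating \eqref{eq.shape} gives $j(0)\,c\le j\le j(0)\,c^{-1/2}$, so $\kappa\le j(0)\le K$. Hence $y'\le2+Kc^{-1/2}$, while $c=\exp(-\int_0^xy)$. It follows that $y\le\frac12$ and $c\ge\frac34$ on $[0,x_0]$, for an absolute $x_0\in(0,1]$.

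On this interval $\varphi\le-1$, so $\tau(x)=-\nu(x)^{-1}\int_0^x\varphi\nu\ge x$. We also have $y\ge x$, $j\ge\kappa$ and $\nu\ge\kappa$ there, the last because $n\le3$. Therefore
\begin{equation}\label{eq.margin}
\nu[\tau yj]\ge\kappa .
\end{equation}

\emph{Step 4: the identity.} Let $S=\frac12yj-j'\ge0$ and
\[
\Xi=\tfrac12(r'+r^2-ry)-c+j,\qquad f=\tfrac12\big[\varphi'-(y+r)\varphi\big].
\]
Expanding with $c'=-cy$ and $r'=c-U''$, one finds
\[
I=\varphi\,\Xi+yS+f'-nf,\qquad \Xi'=HU''-\tfrac12U'''+\tfrac12(\tfrac12y+H)j-S .
\]
Since $f(0)=0$ and $\nu[\varphi\,\Xi]=\nu[\tau\Xi']$, this gives
\begin{equation}
\nu[I]=\nu\big[\tau(HU''-\tfrac12U''')\big]+\tfrac12\nu\big[\tau(\tfrac12y+H)j\big]+\nu\big[(y-\tau)S\big].
\end{equation}
The last term is nonnegative by Step 2. The middle term is at least $\frac15\nu[\tau yj]\ge\kappa$. By \eqref{eq.Ueps} and \eqref{eq.H}, $HU''-\frac12U'''\ge-\varepsilon(2y+2x+1)$. As $0\le\tau\le y$, the first term is at least $-K\varepsilon$. The constants do not depend on $\varepsilon$, so $\nu[I]>0$ when $\varepsilon$ is small.
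\end{proof}

For the rest of this section $m$ is small and $p<1$. By \eqref{eq.loc},
\begin{equation}\label{eq.window}
p^2(V-u_1)\le m^{1/8-o(1)} .
\end{equation}
Define the even function $U(u,\cdot)$ by $\rho(u,x)+\rho(u,-x)=\exp[\zeta(u)\Theta(u,x)-U(u,x)]$. The use of the maximum principle for the third logarithmic derivative in the next proof goes back to \cite{EN}, and its propagation through the atoms to \cite{Lopatto}.

\begin{proposition}\label{prop.forward}
For $u\in[u_1,V]$ and $x\ge0$,
\[
U'\ge-Kp,\qquad-Kp^2\le U''\le Kp^2+c(u,0),\qquad U'''\le Kp^3 .
\]
\end{proposition}

\begin{proof}
Let $\Delta=u_1-u_0\sim V$. On $[u_0,u_1]$ the function $e^{-p\Theta}\rho$ solves the heat equation. Define $F$ by
\[
e^{F(x)-x^2/(2u_1)}=e^{-p\Theta(u_1,x)}\rho(u_1,x)=\int g_{u_0}(z-h)\,e^{-p\Theta(u_0,z)}\,g_\Delta(x-z)\,dz .
\]
By \eqref{eq.bridge} and \eqref{eq.loc}, $|F'|\le|h|/u_1+p\le Kp$. Moreover $F''=u_1^{-1}-\Delta^{-1}+k_2\Delta^{-2}$ and $F'''=k_3\Delta^{-3}$, where $k_i$ are the central moments of $z$ under the normalized integrand. This law has a log-concave density with respect to a Gaussian of variance $u_0$, so its absolute central moments are at most those of the Gaussian \cite[Theorem~5.1]{BL}. Since $V^{-1/2}\le p$, we get $|F^{(i)}|\le Kp^i$ for $i=1,2,3$.

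The same bounds then hold for the derivatives of $\log(e^{F(x)}+e^{F(-x)})$. Hence at time $u_1-$ we have $U'\ge-Kp$ for $x\ge0$, $|U''|\le Kp^2$ and $|U'''|\le Kp^3$. Fix this $K$. The argument used only that $\Theta$ is convex and $|\Theta'|\le\frac12$, so it is unaffected if $\zeta$ is modified on $[u_1,V]$. By \eqref{eq.bridge} and approximation we may thus assume that $\zeta$ is a step function.

Between jumps, $e^{-U}$ solves the heat equation. With $w=U'$ and $\cB=\partial_u-\frac12\partial_x^2+w\partial_x$, this gives
\[
\cB w=0,\qquad\cB w'=-(w')^2,\qquad\cB w''=-3w'w'' .
\]
By \eqref{eq.bridge}, $U-x^2/(2u)$ has bounded $x$-derivatives of all positive orders, so the maximum principle applies. Note that $w=w''=0$ at $x=0$. The bound $w\ge-Kp$ on $x\ge0$ is preserved, and $\sup w'$ does not increase. Comparison with the corresponding ordinary differential equations, together with \eqref{eq.window}, gives
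\[
w'\ge-\frac{Kp^2}{1-Kp^2(u-u_1)}\ge-2Kp^2,\qquad w''\le Kp^3e^{6Kp^2(u-u_1)}\le2Kp^3\quad(x\ge0).
\]
A jump of size $\delta$ at a time $u'\le u$ adds $\delta\,\Theta(u',\cdot)$ to $U$. For $x\ge0$ it adds $\delta(M-\frac12)\ge0$ to $w$, a quantity in $[0,\delta C(u,0)]$ to $w'$, and $\delta C'\le0$ to $w''$. So the one-sided bounds survive, and the jumps raise $\sup w'$ by at most $\zeta(u)C(u,0)$ in total.
\end{proof}

\begin{proposition}\label{prop.interval}
For small $m$ and $p<1$, $\supp\mu_\beta=\{q_0\}\cup[q_1,q_2]$ with $q_1\le q_2<m$. If $V\le m^{-1/10}$, then $q_1=q_2$. If $q_1<q_2$, then $\mu_\beta$ has a smooth density on $(q_1,q_2)$ and $\mu_\beta(\{q_2\})\ge\frac13-o(1)$.
\end{proposition}

\begin{proof}
Suppose first that $V\le m^{-1/10}$. On $[u_1,V]$ we have
\[
\beta^2\Gamma'\le\beta^2\EE\,M(1-M)\le\beta^2(m-q_1)\le Vm^{1/8-o(1)}<1 .
\]
So $q_1$ is the only solution of $\Gamma(\beta^2q)=q$ in $[q_1,m]$.

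Now let $V>m^{-1/10}$, so that $p\to0$. Suppose that the support has a gap with both endpoints in $[q_1,m]$. On the corresponding $u$-interval, \eqref{eq.opt} shows that $\beta^2\Gamma'$ has mean $1$ and is at most $1$ at both ends. It therefore attains its maximum at an interior point $u$, where $\Gamma''=0$ and $\Gamma'''\le0$. Since $\zeta$ is constant on the gap, $\cL C=-cC$ and $\cL C'=-3cC'$ give
\begin{equation}\label{eq.Gamma}
\Gamma''=\EE\big[C'^2-2\zeta C^3\big]=\EE[C^2\varphi],\qquad
\Gamma'''=\EE\big[C''^2-12\zeta CC'^2+6\zeta^2C^4\big]=\EE[C^2I].
\end{equation}
The integrands are even in $x$. So these are positive multiples of $\nu[\varphi]$ and $\nu[I]$, where $\nu\propto C^2e^{\zeta\Theta-U}$ on $[0,\infty)$.

Put $c_0=c(u,0)$. By \eqref{eq.heat}, \eqref{eq.window} and $\zeta(u)\ge p$,
\[
p^2/c_0\le Kp\sqrt{1+V-u_1}\to0 .
\]
Use $\sqrt{c_0}\,x$ as the space variable and replace $c$ by $c/c_0$. This preserves \eqref{eq.shape}, multiplies $\varphi$ and $I$ by positive constants, and turns Proposition~\ref{prop.forward} into \eqref{eq.Ueps}. Proposition~\ref{prop.cross} gives $\Gamma'''(u)>0$, a contradiction.

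Finally, let $q_1<q_2$. Then $\beta^2\Gamma'=1$ on $[u_1,u_2]$. The first identity in \eqref{eq.Gamma} holds almost everywhere for any $\zeta$, so by right continuity $\zeta=\EE C'^2/(2\EE C^3)$ on $(u_1,u_2)$. The right side is continuous, and by It\^o's formula it has one more derivative than $\zeta$. Hence $\zeta$ is smooth there, as in \cite{AC1}.

At $u_2$ we have $\zeta=1$, $C=\ell'$, $y=2v=\tanh\frac x2$ and $y'=2C$. By Proposition~\ref{prop.forward}, $-\nu'/\nu=\frac32y+U'\ge(\frac32-o(1))y$. Integration by parts gives $2\nu[C]=\nu[y']\ge(\frac32-o(1))\nu[y^2]$. Thus $\zeta(u_2-)=\nu[y^2]/(2\nu[C])\le\frac23+o(1)$.
\end{proof}

\section{The 1-RSB solution and the two thresholds}\label{sec.branch}

\paragraph*{The equations ---}
Suppose that $\mu_\beta=p\,\delta_{q_0}+(1-p)\,\delta_{q_1}$ with $p<1$. Put $\eta=ph$, $T=p^2(u_1-u_0)$ and $\omega=p^2u_0$. With independent standard Gaussians $Z_0,Z_1$, define
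\[
\xi=\eta+\sqrt\omega Z_0,\qquad z=\xi-\tfrac12T+\sqrt TZ_1,\qquad f_p(z)=(1+e^{z/p})^p,\qquad\psi(\xi)=\EE[f_p(z)\mid\xi],
\]
and write $\langle\,\cdot\,\rangle=\EE[\,\cdot\,f_p(z)/\psi(\xi)]$. The Cole-Hopf transform gives $p\Psi(u_1,z/p)=\log f_p(z)$ and $p\Psi(u_0,\xi/p)=\log\psi(\xi)$. The pair $(pX_{u_0},pX_{u_1})$ has the law of $(\xi,z)$ under $\langle\cdot\rangle$. By \eqref{eq.opt},
\begin{equation}\label{eq.q}
q_0=\EE(\psi'/\psi)^2,\qquad q_1=\langle\ell(z/p)^2\rangle=\EE[\psi'/\psi]-\langle\ell'(z/p)\rangle .
\end{equation}
We regard \eqref{eq.q} as the definition of two functions of $(\eta,T,\omega,p)$. The remaining conditions are
\begin{equation}\label{eq.sys}
\EE[\psi'/\psi]=m,\qquad\langle\log f_p\rangle-\EE\log\psi=\tfrac14T(q_0+q_1),\qquad\omega=\frac{Tq_0}{q_1-q_0}.
\end{equation}
The second is $G(u_0)=G(u_1)$: since $\cL\Psi=\frac12\zeta M^2$, its left side equals $\frac12p^2\int_{u_0}^{u_1}\Gamma$. The inverse temperature and the stability parameter $\Lambda=\beta^2\Gamma'(u_1)$ are given by
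\begin{equation}\label{eq.beta}
(p\beta)^2=\frac T{q_1-q_0},\qquad\Lambda=\beta^2\langle\ell'(z/p)^2\rangle .
\end{equation}
By Proposition~\ref{prop.loc}, $(\eta,T,\omega)$ lies in the box
\[
\mathcal D=\{|\eta+L|\le L/100,\ \ |T-4L|\le L/100,\ \ 0\le\omega\le1\}.
\]

\begin{proposition}\label{prop.branch}
For small $m$ and each $p\in(0,1]$, the system \eqref{eq.sys} has a unique solution in $\mathcal D$. Define $\beta(p)$ and $\Lambda(p)$ from it by \eqref{eq.beta}. Then $\beta(p)$ is continuous and strictly decreasing, and
\begin{equation}\label{eq.pbeta}
p\,\beta(p)=2\sqrt{(L+1)/m}\,\big(1+O(m^{1/10})\big).
\end{equation}
There is $p_{\rm G}\in(0,1)$ such that $\Lambda(p)-1$ has the sign of $p_{\rm G}-p$, and $\beta(p_{\rm G})\sim6\sqrt{2\pi}\,e^{3/8}m^{-5/8}$.
\end{proposition}

\begin{proof}
Write $O_1(\epsilon)$ for a function on $\mathcal D\times(0,1]$ that is $O(\epsilon)$ together with its images under $\partial_\eta$, $\partial_T$, $\partial_\omega$ and $p\partial_p$.

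\emph{Step 1: expansion of the integrals.} We have $\log f_p=z_++p\log(1+e^{-|z|/p})$. The last term, the function $\ell'(z/p)$, and their images under $p\partial_p$ are $O(e^{-0.9|z|})$, uniformly in $p\le1$. Hence the three functions
\[
f_p-1-e^z,\qquad f_p\log f_p-ze^z,\qquad f_p\,\ell'(z/p)
\]
and their images under $p\partial_p$ are $O(e^{3z/4})$ on the whole line. Their conditional expectations given $\xi$ are therefore $O(e^{3\xi/4-3T/32})$. The same holds after any fixed number of derivatives in $\xi$ and $T$. Indeed, these fall on the Gaussian kernel and produce polynomials in $Z_1/\sqrt T$ and $1/T$, whose moments stay bounded after tilting by $e^{3z/4}$.

On $\mathcal D$ we have $e^{3\eta/4-3T/32}\le e^\eta m^{1/9}$ and $e^\eta\le m^{0.99}$. Also $\psi\ge1$, $\EE[e^z\mid\xi]=e^\xi$ and $\EE[ze^z\mid\xi]=e^\xi(\xi+\frac12T)$. Replacing $1/\psi$ by $1$ and $\log\psi$ by $\psi-1$ costs $O_1(Le^{2\eta})$ after averaging over $\xi$; here we use that $\partial_\omega=\frac12\partial_\eta^2$ on such averages. With $A=e^{\eta+\omega/2}$ we obtain
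\begin{gather*}
\EE[\psi'/\psi]=A\big(1+O_1(m^{1/9})\big),\qquad q_0=A\,O_1(m^{1/9}),\qquad\langle\ell'(z/p)\rangle=A\,O_1(m^{1/9}),\\
\langle\log f_p\rangle-\EE\log\psi=A\big(\eta+\omega+\tfrac12T-1+O_1(m^{1/9})\big).
\end{gather*}

\emph{Step 2: the solution.} The system \eqref{eq.sys} now reads
\[
\eta=-L-\tfrac12\omega+O_1(m^{1/9}),\qquad T=4(1-\eta-\omega)+O_1(Lm^{1/9}),\qquad\omega=O_1(Lm^{1/9}),
\]
and the last right side is positive. By substitution it is equivalent to a fixed point equation
\begin{equation}\label{eq.fixed}
(\eta,T,\omega)=\big(-L,\;4(L+1),\;0\big)+O_1(m^{1/10}),
\end{equation}
whose right side is a contraction of $\mathcal D$ into itself. So the solution is unique. By the implicit function theorem it is $C^1$ in $p$, with $p\frac d{dp}(\eta,T,\omega)=O(m^{1/10})$. Then \eqref{eq.beta} gives \eqref{eq.pbeta} and $p\frac d{dp}\log\beta=-1+o(1)$.

\emph{Step 3: stability.} For $p\ge m^{1/20}$ we have $\Lambda\le\beta^2\langle\ell'(z/p)\rangle\le KLm^{1/9-1/10}<1$.

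Let $p\le m^{1/20}$, and let $\chi$ be a fixed positive function with exponential decay. Put $d=\frac12T-\eta$ and $\rho_*=p\,g_T(d)$. The substitution $z=px$ gives
\begin{equation}\label{eq.local}
\langle\chi(z/p)\rangle=\rho_*\,\EE\Big[\frac1{\psi(\xi)}\int e^{-d\delta/T-\delta^2/(2T)}(1+e^x)^p\chi(x)\,dx\Big],\qquad\delta=px-\sqrt\omega Z_0 .
\end{equation}
Along the solution, $p$ and $\omega$ tend to $0$, $\psi(\xi)\to1$ in probability, and $d/T$ is bounded. By dominated convergence the expectation in \eqref{eq.local} is $\int\chi+o(1)$. Its partial derivatives in $\eta,T,\omega$ are bounded, as are those of $\log g_T(d)$, and its image under $p\partial_p$ is $o(1)$. Taking $\chi=\ell'^2$, we find
\[
p\frac d{dp}\log\Lambda=2p\frac d{dp}\log\beta+1+o(1)=-1+o(1).
\]
By \eqref{eq.fixed},
\[
\frac{d^2}{2T}=\frac{(3L+2)^2}{8(L+1)}+o(1)=\frac98L+\frac38+o(1),\qquad\frac p{\sqrt T}\sim\frac1{\beta\sqrt m}.
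\]
Since $\int\ell'^2=\frac16$, it follows that
\begin{equation}\label{eq.Lambda}
\Lambda\sim\frac{\beta^2\rho_*}6\sim\frac{\beta\,m^{5/8}}{6\sqrt{2\pi}\,e^{3/8}} .
\end{equation}
Thus $\Lambda$ is strictly decreasing on $(0,m^{1/20}]$ and diverges as $p\to0$. It crosses $1$ exactly once, at the stated value of $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Set $\bs=\beta(1)$ and $\bG=\beta(p_{\rm G})$. By Propositions~\ref{prop.loc} and~\ref{prop.interval}, each $\mu_\beta$ has one of the forms (i), (ii), (iii), and form (iii) requires $V>m^{-1/10}$. If it has form (ii), then $\beta=\beta(p)$ with $p<1$, and $\Lambda(p)\le1$ by \eqref{eq.opt}. Hence
\begin{equation}\label{eq.necessary}
\text{form (ii) implies }\ \bs<\beta\le\bG .
\end{equation}

For $\beta\le\bs$ we have $V=O(L)$, so only form (i) is possible. Let $\beta_1\ge\bs$ be the supremum of the $\beta$ with form (i). By Proposition~\ref{prop.loc}, $\beta_1^2m=O(L)$, so all slightly larger $\beta$ have form (ii). By continuity $\mu_{\beta_1}$ is a single atom near $m^2$. Since $q_1\ge m/2$, this forces $p\to1$ as $\beta\downarrow\beta_1$. Hence $\beta_1=\beta(1)=\bs$, and form (i) occurs exactly for $\beta\le\bs$.

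By \eqref{eq.necessary}, every $\beta>\bG$ now has form (iii). Let $\beta_2\le\bG$ be the infimum of the $\beta$ with form (iii). Then $\beta_2^2m\ge m^{-1/10}$, so $\beta_2>\bs$. Being a limit of two-atom measures, $\mu_{\beta_2}$ has form (ii). Take a sequence $\beta\downarrow\beta_2$ with form (iii). The upper atom of $\mu_{\beta_2}$ is a limit of points $q$ of the corresponding intervals $[q_1,q_2]$, at which $\beta^2\Gamma'(\beta^2q)=1$. By continuity $\Lambda=1$ at $\beta_2$, and so $\beta_2=\bG$.

This proves (i)--(iii). The asymptotic statements are contained in Propositions~\ref{prop.loc} and~\ref{prop.branch}.
\end{proof}

\section{Entropy and submatrix average}

\begin{proof}[Proof of Theorem~\ref{thm.band}]
Let $\bar q=\max\supp\mu_\beta$ and $\bar u=\beta^2\bar q$. By Theorem~\ref{thm.main}, $\bar q$ is an atom. We may therefore vary $\beta$ slightly in either direction while keeping fixed $\bar q$, $h/\beta$, and the function $\gamma(q)=\beta\mu([0,q])$ on $[0,\bar q)$. Along this family,
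\[
\frac{\cP}\beta=\frac{\Psi(0,h)}\beta-\frac{hm}\beta+\frac12\int_0^{\bar q}(m-q)\gamma(q)\,dq+\frac\beta4(m-\bar q)^2 .
\]
In the variables $q=u/\beta^2$ and $\hat x=x/\beta$, the function $\Psi/\beta$ solves on $[0,\bar q]$ an equation that does not involve $\beta$. Its terminal value $\beta^{-1}\log(1+e^{\beta\hat x})$ has $\beta$-derivative $-\beta^{-2}\mathcal S(x)$, where $\mathcal S(x)=\log(1+e^x)-x\ell(x)$. The linearized equation has generator $\cL$, so the first term above has derivative $-\beta^{-2}\EE\,\mathcal S(X_{\bar u})$.

The convex function $\Phi$ is thus touched from above by a differentiable function. It is therefore differentiable, and
\begin{equation}\label{eq.entropy}
s(\beta)=-\beta^2\,(\Phi/\beta)'=\EE\,\mathcal S(X_{\bar u})-\tfrac14\beta^2(m-\bar q)^2 .
\end{equation}
At $\bG$ we have $\rho_*\sim6/\bG^2$ by \eqref{eq.Lambda}. Since $\int\mathcal S=\pi^2/3$ and $\int\ell'=1$, formula \eqref{eq.local} gives $\EE\,\mathcal S(X_{\bar u})\sim\pi^2\rho_*/3$ and $m-\bar q\sim\rho_*$. Hence $s(\bG)\sim(2\pi^2-9)\bG^{-2}$.

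Now let $\beta\ge\bG$. By Proposition~\ref{prop.forward}, the density of $|X_{\bar u}|$ has logarithmic derivative $v-U'\le\frac12+Kp\le\frac34$. Since $\mathcal S(x)\le(1+|x|)e^{-|x|}$, \eqref{eq.entropy} and \eqref{eq.opt} give
\[
s(\beta)\le\EE\,\mathcal S(X_{\bar u})\le K\,\PP(|X_{\bar u}|\le1)\le K\,\EE\,\ell'(X_{\bar u})^2\le K\beta^{-2}.
\]
Convexity of $\Phi$ implies $\Phi'(\beta)-\Phi'(\bG)\ge[s(\bG)-s(\beta)]/\beta$. Taking for $\beta$ a large fixed multiple of $\bG$, we get $\frac12m^2[a_{\max}-a(\bG)]\ge\kappa\bG^{-3}$. Conversely, $\frac12m^2a_{\max}\le\Phi(\bG)/\bG$, so $\frac12m^2[a_{\max}-a(\bG)]\le s(\bG)/\bG\le K\bG^{-3}$. It remains to note that $m^{-2}\bG^{-3}$ is of order $m^{-1/8}$.
\end{proof}

\section{Low temperature at arbitrary magnetization}\label{sec.allm}

\begin{proof}[Proof of Theorem~\ref{thm.allm}]
Here $m$ is fixed, $\beta\to\infty$, and constants may depend on $m$ and on the sequence considered. Suppose that the number of support points stays bounded along a sequence. Passing to a subsequence, this number is constant and the position of each atom converges.

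We have $\Phi(\beta)\le K\beta$ and $\Psi(0,h)\ge h_+$. By \eqref{eq.P} and the monotonicity of $\zeta$,
\[
|h|\le K\beta,\qquad\zeta(\beta^2q)\le\frac K{\beta(m-q)^2}.
\]
By \eqref{eq.opt}, the top atom satisfies $m-\bar q=\EE\,\ell'(X_{\bar u})\le\Gamma'(\bar u)^{1/2}\le1/\beta$. So there is a lowest atom $q_*$ that tends to $m$. Put $u_*=\beta^2q_*$. The preceding atom, if any, stays away from $m$, and hence $\zeta\le K/\beta$ on $[0,u_*)$.

By \eqref{eq.heat}, $|\Theta(u_*,x)-\Theta(u',x')|\le K(\beta+|x|+|x'|)$ for $u'\le u_*$. The atom at $u_*$ does not contribute to the integral in \eqref{eq.bridge}. Jensen's inequality therefore gives $\rho(u_*,x)\ge\kappa/\beta$ for $|x|\le\beta$.

Let $x_1=K\sqrt{1+V-u_*}=o(\beta)$ with $K$ large. By \eqref{eq.heat}, $\int_{-x_1}^{x_1}C(u_*,x)\,dx=1-2M(u_*,-x_1)\ge\frac12$. The Cauchy-Schwarz inequality then yields
\[
\beta^2\Gamma'(u_*)\ge\kappa\beta\int_{-x_1}^{x_1}C(u_*,x)^2\,dx\ge\frac{\kappa\beta}{8x_1}\to\infty ,
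\]
which contradicts \eqref{eq.opt}.
\end{proof}

\end{document}
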